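\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{result}{colback=white!70!lightgray}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\avg}{\operatorname{avg}_t}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{SGD and Weight Decay Obey a Square-Root Rank Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
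We ask how much rank a neural network needs after training by SGD with batch size $B$, learning rate $\mu$ and weight decay $\lambda$. Galanti, Siegel, Gupte and Poggio showed that the weight matrices are close to matrices whose rank is proportional to $K=B/(\mu\lambda)$. We show that the predictions are governed by $\sqrt K$, provided that the training objective is bounded on average. For ReLU and other homogeneous networks of any width and depth, and for any data, a layer can be compressed to rank $\cO(\sqrt K)$ with a small first-order effect on the per-sample losses. For binary classification of Gaussian inputs, with any covariance and any labels, the same rank suffices in the input layer without linearization, and rank $\cO(K^{2/3})$ suffices without homogeneity. We also prove lower bounds. SGD attains rank $\Omega(\sqrt K)$ from almost every initialization of a simple network. Weight decay alone allows rank $e^{\Omega(1/\lambda)}$, so the law is an effect of the mini-batch noise. Finally, for arbitrary data the linearization cannot be removed, since rank $\Omega(K)$ can be necessary.
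\end{abstract}

\section{Introduction}

Mini-batch stochastic gradient descent (SGD) with weight decay is a standard way to train a neural network, and the networks it produces are often much smaller than they look. Most of their weights can be removed~\cite{lecun,frankle}, and their layers can be replaced by low-rank maps at little cost in accuracy~\cite{denton,hsu}. A theory of this phenomenon should say how small the network becomes, and which part of the training procedure is responsible.

One line of work studies the minimizers of the objective. Deep ReLU networks of minimal norm have layers of nearly low rank~\cite{timor,jacot}, and the stable rank at a stationary point is controlled by the weight decay~\cite{kuzborskij}. If the inputs are Gaussian and the labels depend on a few directions, the first layer discards the other directions~\cite{mousavi,tsikouras}. In none of these results does mini-batch noise lower the rank. A second line of work studies the noise, and finds a bias toward simple solutions in linear or shallow networks~\cite{chen,wang,varre,liang}, or under a heavy-tail hypothesis~\cite{barsbey}.

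The closest work to ours is that of Galanti et al.~\cite{galanti}. They observed that weight decay makes SGD forget all but roughly the last
\begin{equation}
K~:=~\frac{B}{\mu\lambda}
\end{equation}
samples. Each sample contributes a gradient of rank at most $m_l$, the number of positions at which layer $l$ is applied. Hence the normalized weight matrix is within $\epsilon$ of rank $\cO(m_lK\log(1/\epsilon))$. Their experiments show the rank falling as $K$ falls, but to values far below this bound. This leaves three questions open. What is the correct dependence on $K$? Does compression preserve the predictions, given that a deep network can amplify a small change in its weights? And is SGD needed, or would any minimizer of the objective do as well?

\begin{table}[t]
\centering
\caption{{\bf Rank bounds for nonlinear networks trained with weight decay.} The accuracy is held constant. Our upper bounds assume that the time average of the training objective is $\cO(1)$.}
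\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Architecture & Data & Solution concept & Result\\
\hline
\cite{timor,jacot} & Deep ReLU & Fit by a shallower network & Minimal norm & Most layers have nearly low rank\\
\cite{mousavi} & Two layers & Gaussian, $k_0$ relevant directions & SGD, large $\lambda$ & Input layer has rank $k_0$\\
\cite{tsikouras} & Smooth & Gaussian, $k_0$ relevant directions & Second-order stationary & Input layer has rank $k_0$\\
\cite{galanti} & Any & Any & SGD & Weights: rank $\cO(m_lK)$\\
\hline
Thms.~\ref{thm:all}, \ref{thm:sharp} & Homogeneous & Any & SGD & Linearized losses: rank $\cO(\sqrt K)$, sharp\\
Thms.~\ref{thm:gauss}(a), \ref{thm:sharp} & Homogeneous & Gaussian, any labels & SGD & Predictions: input rank $\cO(\sqrt K)$, sharp\\
Thm.~\ref{thm:gauss}(b) & Any with an input layer & Gaussian, any labels & SGD & Predictions: input rank $\cO(K^{2/3})$\\
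\hline
\end{tabular}}
\end{table}

{\bf Contributions.\enspace} We answer these questions for runs of SGD whose regularized objective is $\cO(1)$ on average. We do not assume convergence, linear stability, a small learning rate, or a model for the gradient noise. Tab.~\ref{tab:comparison} compares our results with earlier ones.
\begin{itemize}
\item For any data, every layer of a homogeneous network can be compressed to \textbf{\em rank $\cO(\sqrt K)$}, or to $\cO(K)$ nonzero weights, with a small first-order change in the per-sample losses (Thm.~\ref{thm:all}). There is no factor $m_l$.
\item For Gaussian inputs, truncating the input layer to rank $\cO(\sqrt K)$ \textbf{\em preserves the actual predictions} (Thm.~\ref{thm:gauss}). The rank does not depend on the width, depth, Lipschitz constant, input dimension, covariance or labels. Without homogeneity, rank $\cO(K^{2/3})$ suffices.
\item The exponent $1/2$ is \textbf{\em optimal} in both statements (Thm.~\ref{thm:sharp}). On a task that needs rank $\Omega(d)$, the threshold at which SGD can make its objective small is $K\asymp d^2$ (Cor.~\ref{cor:threshold}).
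\item Global minimizers of the same objective can need rank $e^{\Omega(1/\lambda)}$ (Prop.~\ref{prop:wd}). For general data, preserving the actual predictions of SGD can need rank $\Omega(K)$ (Prop.~\ref{prop:linear}).
\end{itemize}

Several of our tools are known. The balance between gradient noise and weight decay is a finite-time form of Yaida's fluctuation--dissipation relation~\cite{yaida}, and is familiar for normalized networks~\cite{lla}. Ma and Ying~\cite{maying} used the product form of the first-layer gradient to bound input gradients at linearly stable interpolating minima. Reducing dimension through a Poincar\'e inequality is the idea behind active subspaces~\cite{constantine}, and we use Pisier's proof of that inequality~\cite{pisier}. Keeping the top of a spectrum and sketching the rest comes from the Hutch++ trace estimator~\cite{hutch}. Random projections of weights were used for compression in~\cite{arora}, and determinants were used to track rank in~\cite{varre}.

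\section{Problem Setup}\label{sec:setup}

Let $\cD$ be a distribution of labeled examples $(x,y)$. It may be the uniform distribution on a training set, or a population from which fresh samples are drawn. A network $f_\theta$ with $q$ logits is trained on the objective
\begin{equation}
L^\lambda(\theta)~:=~L(\theta)+\lambda\|\theta\|^2,\qquad L(\theta):=\E\,\ell(f_\theta(x),y),
\end{equation}
where $\ell(f,y)=\log\sum_ce^{f_c}-f_y$ is the cross-entropy loss. The symbol $\E$ is the expectation over a sample with $\theta$ fixed, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $s_j(\cdot)$ is the $j$th largest singular value. We write $g$ for the per-sample gradient of $\ell$ computed by backpropagation, and $g^W$ for its component along a parameter $W$.

In binary classification $y\in\{\pm1\}$, the output $f$ is a scalar, and $\ell=\log(1+e^{-yf})$. The prediction is $p=1/(1+e^{-f})$, and $\alpha=1/(1+e^{yf})$ is the probability given to the wrong label. Note that
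\begin{equation}\label{eq:alpha}
p(1-p)~\le~\alpha~=~|p-\mathbf 1\{y=1\}|~\le~-\log(1-\alpha)~=~\ell.
\end{equation}

{\bf Model architecture.\enspace} A collection $\vartheta$ of parameters is a \emph{homogeneous block} if, for some $\kappa\in[0,2]$, it satisfies Euler's identity
\begin{equation}\label{eq:euler}
\langle\vartheta,\nabla_\vartheta f_\theta(x)\rangle~=~\kappa f_\theta(x).
\end{equation}
In a fully-connected or convolutional ReLU network, every weight matrix lies in a block with $\kappa=1$, together with its own bias and all later biases. In any architecture, the layers that feed directly into a scale-invariant per-sample normalization form a block with $\kappa=0$. So do the parameters that write into the residual stream of a transformer that reads the stream only through such normalizations.

We call $W$ an \emph{input layer} if $f_\theta(x)=\varphi(Wx)$, where $\varphi$ is locally Lipschitz and is determined by the other parameters. We require that backpropagation returns a vector $\gamma(x)$ with $\nabla_Wf=\gamma x^\top$ and $\nabla_xf=W^\top\gamma$ for almost every $x$. This holds for smooth networks and for ReLU networks. In the binary case $g^W=\delta x^\top$, where $\delta=-\alpha y\gamma$.

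{\bf Optimization.\enspace} Assume $\mu\lambda<1/2$ and put $\rho=1-2\mu\lambda$. From an arbitrary $\theta_0$, SGD performs the updates
\begin{equation}
\theta_{t+1}~=~\rho\,\theta_t-\mu G_t,
\end{equation}
where $G_t$ is the mean of $g$ at $\theta_t$ over $B$ independent samples from $\cD$. We write $\avg$ for $\frac1T\sum_{t=0}^{T-1}$. Given constants $F,\Lambda>0$, we call a run of length $T$ \emph{successful} if
\begin{equation}\label{eq:success}
\avg L^\lambda(\theta_t)\le F,\qquad\text{and}\qquad\|\theta_t\|\le\Lambda,\quad\E\|g_t\|^4\le\Lambda^4\quad\text{for all }t\le T.
\end{equation}
The choice $F=\log q$ asks only that the objective is no worse than the loss of uniform guessing. The constant $\Lambda$ excludes divergence and may be arbitrarily large. Fix $\beta\in(0,1)$. We say that a statement \emph{holds on successful runs} if, whenever
\begin{equation}\label{eq:T0}
T~\ge~T_0:=\frac{2\Lambda^2}{\mu F}+\frac{4(2+\mu)^2\Lambda^4}{\beta F^2},
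\end{equation}
the probability that the run is successful and the statement fails is at most $\beta$. Thus $\Lambda$ affects the length of the run but none of our rank bounds. Since $\theta_0$ is arbitrary, an initial transient may be discarded.

{\bf Measuring rank.\enspace} We measure rank by the effect of compression on the network. For the weight matrices $W^1,\dots,W^n$ of a block, the \emph{linearized error} at rank $k$ is
\begin{equation}
e_k^{\lin}(\theta)~:=~\inf_{\rank(\bar W^l)\le k}\Big(\E\Big[\Big(\sum_l\langle g^{W^l},\bar W^l-W^l\rangle\Big)^2\Big]\Big)^{1/2}.
\end{equation}
This is the distance in the empirical Fisher metric, which is used in practice to guide compression~\cite{hsu}. For a binary classifier and a matrix $W$ that acts on $x$, the \emph{exact error} is
\begin{equation}
e_k(\theta)~:=~\inf_{\rank(\bar W)\le k,\ b}\ \E\,|p(x)-\bar p(x)|,
\end{equation}
where $\bar p$ is the prediction when $Wx$ is replaced by $\bar Wx+b$ and nothing else is changed.

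\section{Theoretical Results}\label{sec:theory}

The argument has two steps. First, sampling noise increases $\|\theta\|^2$ at a rate proportional to the mean squared \emph{per-sample} gradient. In a homogeneous block, weight decay and the loss can undo this increase only at a rate bounded by the objective. It follows that the product of the weight norm and the gradient norm is $\cO(\sqrt K)$. Second, we show that this product controls the rank. All proofs are in Appendix~\ref{app:proofs}.

\begin{result}
\begin{lemma}\label{lem:energy}
Let $A$ be a fixed symmetric operator on the parameter space with $0\preceq A\preceq I$. On successful runs,
\begin{equation}\label{eq:energy}
\frac\mu B\,\avg\E\langle g_t,Ag_t\rangle~\le~4\lambda\,\avg\|\theta_t\|^2+2\rho\,\avg\E\langle\theta_t,Ag_t\rangle+F.
\end{equation}
In particular, if $\vartheta$ is a homogeneous block, then on successful runs
\begin{equation}\label{eq:product}
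\avg\Big[\|\vartheta_t\|\big(\E\|g_t^\vartheta\|^2\big)^{1/2}\Big]~\le~F\sqrt{5K}.
\end{equation}
\end{lemma}
\end{result}

A truncated singular value decomposition turns this product into an error of order $1/\sqrt k$, and so does a random sketch. Either one alone gives rank $K$ again. Used together, the two gains multiply.

\begin{result}
\begin{lemma}\label{lem:sketch}
For every $\theta$ and every $k\ge1$,
\[
e_k^{\lin}(\theta)^2~\le~\frac8{k^2}\sum_l\|W^l\|^2\,\E\|g^{W^l}\|^2 .
\]
\end{lemma}
\end{result}

\begin{result}
\begin{theorem}\label{thm:all}
Let $\cD$ be any distribution and $\vartheta$ any homogeneous block. On successful runs, for all $k,N\ge1$,
\[
\avg e_k^{\lin}(\theta_t)~\le~\frac{7F\sqrt K}{k},
\qquad
\avg\ \inf_{\|\bar\vartheta\|_0\le N}\big(\E\langle g_t^\vartheta,\bar\vartheta-\vartheta_t\rangle^2\big)^{1/2}~\le~3F\sqrt{\frac KN},
\]
where $\|\cdot\|_0$ counts nonzero entries.
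\end{theorem}
\end{result}

Thus rank $7\sqrt K/\epsilon$ makes the error an $\epsilon$ fraction of $F$, with all matrices of the block compressed at once. The second inequality explains the square root: $K$ bounds the number of \emph{parameters} that matter, and a $k\times k$ matrix already has $k^2$ of them. The Barvinok--Pataki bound for semidefinite programs~\cite{barvinok,pataki} rests on a similar count.

A first-order estimate can miss a large change in a nonlinear network. With Gaussian inputs we can avoid the linearization. Resampling some directions of the input can be done along a path on which the input distribution never changes. The gradients that SGD sees then control the whole path.

\begin{result}
\begin{lemma}\label{lem:gauss}
Let $W$ be an input layer of a binary classifier, and let $x\sim\cN(0,\Sigma)$ with $\Sigma\succ0$. For any labels, any $\theta$ and any $k$,
\[
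e_k(\theta)~\le~\sqrt{\pi/2}\;s_{k+1}(W\Sigma^{1/2})\;\E\|\delta\| .
\]
\end{lemma}
\end{result}

The matrix $\bar W$ in this lemma is explicit: $\bar W\Sigma^{1/2}$ is the rank-$k$ truncation of $W\Sigma^{1/2}$. Combining it with Lem.~\ref{lem:energy} gives our main theorem.

\begin{result}
\begin{theorem}\label{thm:gauss}
Let $W$ be an input layer of a binary classifier. Let $x\sim\cN(0,\Sigma)$ in $\R^d$ with any $\Sigma\succ0$ and any labels, and let $k\ge4$.
\begin{itemize}
\item[(a)] If $W$ lies in a homogeneous block, then on successful runs
\[
\avg e_k(\theta_t)~\le~\frac{9F\sqrt K}{k}.
\]
If also $\Sigma\propto I$ and $d\ge3$, then $\avg e_k(\theta_t)\le3F\sqrt{K/(k(d-2))}$ for every $k\ge1$.
\item[(b)] For every such classifier, homogeneous or not, on successful runs
\[
\avg e_k(\theta_t)~\le~\frac{9F\sqrt K}{k}+\frac{11FK}{k^{3/2}}.
\]
\end{itemize}
\end{theorem}
\end{result}

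By Markov's inequality, most iterates of a ReLU network are therefore $\epsilon$-close to a network that reads only $\cO(F\sqrt K/\epsilon)$ linear features of its input. In contrast to~\cite{mousavi,tsikouras}, the labels need have no low-dimensional structure, because the restriction comes from the optimizer. For isotropic inputs the rank is $\cO(F^2K/(d\epsilon^2))$. At constant $F$ and $\epsilon$, these features are again described by $\cO(K)$ numbers.

\section{Lower Bounds}\label{sec:lower}

The upper bounds suggest that the rank a network can sustain grows like $\sqrt{B/(\mu\lambda)}$. We do not report experiments. Instead we prove that SGD attains this rate, and that neither the mini-batch noise nor the assumption on the data can simply be dropped.

\subsection{Setup}

In the \emph{radial task} in dimension $d\ge4$ at scale $s>0$, the input is $x=s\xi$ with $\xi\sim\cN(0,I_d)$. The label is $+1$ if $\|\xi\|^2$ is at least the median $m$ of the $\chi^2_d$ distribution, and $-1$ otherwise. Any network that solves this task has high rank.

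\begin{result}
\begin{lemma}\label{lem:radial}
On the radial task, every network with an input layer satisfies, for $k\le d/2$,
\[
e_k(\theta)~\ge~\tfrac12-2\sqrt{k/d}-\E\alpha .
\]
In particular, $e_k(\theta)\ge\frac14-L(\theta)$ for $k\le d/64$.
\end{lemma}
\end{result}

\subsection{Results}

{\bf SGD attains the square root.\enspace} Consider the two-layer network with quadratic activation and a trainable threshold,
\begin{equation}\label{eq:quad}
f_\theta(x)=\|Wx\|^2-s^2w^2,\qquad\theta=(W,w)\in\R^{d\times d}\times\R .
\end{equation}
Here $W$ is an input layer, and $\theta$ is a homogeneous block with $\kappa=2$.

\begin{result}
\begin{theorem}\label{thm:sharp}
For every $F\in(0,\frac1{16}]$ there is $c>0$ with the following property. Suppose that $\max\{B^2,256\}\le d\le c\sqrt K$. Train the network~\eqref{eq:quad} on the radial task at a suitable scale $s$, from any initialization with $w\det W\ne0$. For all large $T$, the run is successful with $\Lambda=T^{1/5}$ with probability at least $3/4$. Every successful run satisfies
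\[
\avg e_k(\theta_t)\ge\tfrac18\qquad\text{and}\qquad\avg e_k^{\lin}(\theta_t)\ge c\qquad\text{for all }k\le d/256.
\]
\end{theorem}
\end{result}

The choice $\Lambda=T^{1/5}$ satisfies~\eqref{eq:T0} for large $T$, so these runs fall under our upper bounds. Taking $d=\lfloor c\sqrt K\rfloor$ shows that the rank $\sqrt K$ in Thms.~\ref{thm:all} and~\ref{thm:gauss}(a) is optimal up to a constant, at small constant accuracy, for batch sizes up to order $K^{1/4}$.

{\bf A threshold for learning.\enspace} Thm.~\ref{thm:sharp} says that SGD solves the radial task once $K$ is a large multiple of $d^2$. Far below this threshold, no width or depth lets it bring the objective noticeably below the loss of guessing.

\begin{result}
\begin{corollary}\label{cor:threshold}
Train any network whose input layer lies in a homogeneous block on the radial task, at any scale and from any initialization. Let $T\ge T_0$, with $F=\log2$ in~\eqref{eq:T0}. With probability at least $1-\beta$, either the bounds by $\Lambda$ in~\eqref{eq:success} fail, or
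\[
\avg L^\lambda(\theta_t)~\ge~\log2-12\,(K/d^2)^{1/4}.
\]
\end{corollary}
\end{result}

{\bf Weight decay alone is not enough.\enspace} Depth lets a network amplify a signal at a cost in $\|\theta\|^2$ that is only logarithmic in the gain. A small objective is therefore a very weak constraint on the rank, even for normalized inputs.

\begin{result}
\begin{proposition}\label{prop:wd}
There is $c>0$ with the following property. Let $64\le d\le e^{c/\lambda}$, and consider the radial task with $\E\|x\|^2=1$. There is a fully-connected ReLU architecture with $\min_\theta L^\lambda(\theta)\le\frac18$. Every global minimizer has $e_k(\theta)\ge\frac18$ for all $k\le d/64$.
\end{proposition}
\end{result}

For the same network, data and $\lambda$, Thm.~\ref{thm:gauss} confines SGD to rank $\cO(\sqrt K)$. At fixed $B$ and $\mu$, this is a gap between $e^{\Omega(1/\lambda)}$ and $\cO(\lambda^{-1/2})$.

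{\bf Arbitrary data.\enspace} Finally, Thm.~\ref{thm:all} becomes false if the linearized error is replaced by the exact error. Let $x$ be uniform on $\{s\mathsf e_1,\dots,s\mathsf e_d\}$, where the $\mathsf e_i$ are the standard basis vectors, and let every label be $+1$. Consider the homogeneous network with a skip connection
\begin{equation}\label{eq:skip}
f_W(x)=2\langle x/s,Wx\rangle^2-\|Wx\|^2,\qquad W\in\R^{d\times d}.
\end{equation}
It belongs to the class studied in~\cite{galanti}, with $m_l=1$.

\begin{result}
\begin{proposition}\label{prop:linear}
For every $F\in(0,\frac18]$ there is $c>0$ with the following property. Suppose that $\max\{B,8\}\le d\le cK$. Train the network~\eqref{eq:skip} at a suitable scale $s$, from any $W$ whose diagonal entries are nonzero. For all large $T$, the run is successful with $\Lambda=T^{1/5}$ with probability at least $3/4$. Every successful run satisfies $\avg e_k(\theta_t)\ge\frac18$ for all $k\le d/8$.
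\end{proposition}
\end{result}

\section{Conclusions}

The quantity $B/(\mu\lambda)$ was identified in~\cite{galanti} as the memory of SGD, and hence as a bound on the rank. We have shown that it acts as a bound on the number of parameters, so that the rank obeys a square-root law. The law holds to first order for arbitrary data, and without linearization in the input layer for Gaussian data. It is sharp, and it is caused by mini-batch noise and weight decay together.

Our results have limits. They concern time averages at a constant learning rate with independent sampling, and they do not cover momentum or batch normalization. The upper bounds scale with the objective that a run achieves, and do not guarantee that this objective is small. For Gaussian inputs, we do not know whether the exact statement extends to hidden layers or to small training sets, or whether the exponent $2/3$ is optimal without homogeneity. An extension to small training sets would be a natural route from the rank law to a generalization bound.

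\begin{thebibliography}{99}\small
\bibitem{lecun} Y.~LeCun, J.~Denker, S.~Solla. Optimal brain damage. NeurIPS, 1989.
\bibitem{frankle} J.~Frankle, M.~Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.
\bibitem{denton} E.~Denton, W.~Zaremba, J.~Bruna, Y.~LeCun, R.~Fergus. Exploiting linear structure within convolutional networks for efficient evaluation. NeurIPS, 2014.
\bibitem{hsu} Y.-C.~Hsu, T.~Hua, S.~Chang, Q.~Lou, Y.~Shen, H.~Jin. Language model compression with weighted low-rank factorization. ICLR, 2022.
\bibitem{timor} N.~Timor, G.~Vardi, O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
\bibitem{jacot} A.~Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS, 2023.
\bibitem{kuzborskij} I.~Kuzborskij, Y.~Abbasi-Yadkori. Low-rank bias, weight decay, and model merging in neural networks. Preprint, 2025.
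\bibitem{mousavi} A.~Mousavi-Hosseini, S.~Park, M.~Girotti, I.~Mitliagkas, M.~A.~Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
\bibitem{tsikouras} N.~Tsikouras, Y.~Pantis, I.~Mitliagkas, C.~Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.
\bibitem{chen} F.~Chen, D.~Kunin, A.~Yamamura, S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
\bibitem{wang} Z.~Wang, A.~Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. ICLR, 2024.
\bibitem{varre} A.~Varre, M.~Sagitova, N.~Flammarion. SGD vs GD: rank deficiency in linear networks. NeurIPS, 2024.
\bibitem{liang} S.~Liang, T.~Jacobs, G.~Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613.
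\bibitem{barsbey} M.~Barsbey, M.~Sefidgaran, M.~A.~Erdogdu, G.~Richard, U.~\c{S}im\c{s}ekli. Heavy tails in SGD and compressibility of overparametrized neural networks. NeurIPS, 2021.
\bibitem{galanti} T.~Galanti, Z.~Siegel, A.~Gupte, T.~Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.
\bibitem{yaida} S.~Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
\bibitem{lla} Z.~Li, K.~Lyu, S.~Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. NeurIPS, 2020.
\bibitem{maying} C.~Ma, L.~Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
\bibitem{constantine} P.~Constantine, E.~Dow, Q.~Wang. Active subspace methods in theory and practice: applications to kriging surfaces. SIAM J. Sci. Comput., 2014.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
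\bibitem{hutch} R.~Meyer, C.~Musco, C.~Musco, D.~Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
\bibitem{arora} S.~Arora, R.~Ge, B.~Neyshabur, Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
\bibitem{barvinok} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom., 1995.
\bibitem{pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.
\bibitem{cw} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett., 2001.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We write $\bE$ for the expectation over the run, and $\bE_t$ for the expectation given $\theta_0,\dots,\theta_t$.

\subsection{Upper bounds}

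\begin{proof}[Proof of Lem.~\ref{lem:energy}]
Let $S_t=\langle\theta_t,A\theta_t\rangle$. The update rule gives
\[
S_{t+1}=\rho^2S_t+\mu Y_t,\qquad Y_t:=\mu\langle G_t,AG_t\rangle-2\rho\langle\theta_t,AG_t\rangle .
\]
Sum over $t<T$ and use $1-\rho^2\le4\mu\lambda$. On a successful run with $T\ge T_0$ we get
\begin{equation}\label{eq:telescope}
\avg Y_t~\le~4\lambda\,\avg\|\theta_t\|^2+\frac{\Lambda^2}{\mu T}~\le~4\lambda\,\avg\|\theta_t\|^2+\frac F2 .
\end{equation}
Let $I_t$ be the indicator that $\|\theta_t\|\le\Lambda$ and $\E\|g_t\|^4\le\Lambda^4$. When $I_t=1$, independence within the batch gives
\[
\bE_t\langle G_t,AG_t\rangle=\tfrac1B\E\langle g_t,Ag_t\rangle+\big(1-\tfrac1B\big)\langle\E g_t,A\,\E g_t\rangle\ge\tfrac1B\E\langle g_t,Ag_t\rangle,
\]
and hence
\begin{equation}\label{eq:drift}
\bE_tY_t~\ge~\tfrac\mu B\E\langle g_t,Ag_t\rangle-2\rho\,\E\langle\theta_t,Ag_t\rangle .
\end{equation}
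In the same case $\bE_t\|G_t\|^4\le\Lambda^4$ by convexity, so $\bE_tY_t^2\le(2+\mu)^2\Lambda^4$. The martingale $\sum_{t<T}I_t(\bE_tY_t-Y_t)$ thus has second moment at most $T(2+\mu)^2\Lambda^4$. By Chebyshev's inequality and~\eqref{eq:T0}, it exceeds $TF/2$ with probability at most $\beta$. On a successful run every $I_t$ equals $1$, so outside this event~\eqref{eq:telescope} and~\eqref{eq:drift} give~\eqref{eq:energy}.

Now let $A$ be the projection onto a homogeneous block. With $p_c$ the softmax probabilities, Euler's identity~\eqref{eq:euler} gives
\[
\langle\vartheta,g^\vartheta\rangle=\kappa\Big(\sum_cp_cf_c-f_y\Big)\le\kappa\big(\max_cf_c-f_y\big)\le2\ell .
\]
The right side of~\eqref{eq:energy} is therefore at most $4\avg L^\lambda(\theta_t)+F\le5F$. So $\avg\E\|g_t^\vartheta\|^2\le5FB/\mu$. Also $\avg\|\vartheta_t\|^2\le F/\lambda$, and the Cauchy--Schwarz inequality gives~\eqref{eq:product}.
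\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:sketch}]
Let $r=\lceil k/2\rceil$. For each matrix $W$ of the block, write $W=H+R$, where $H$ is the truncated singular value decomposition of rank $r-1$. Then $\|R\|_{\op}^2=s_r(W)^2\le\|W\|^2/r$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_r$ and set
\[
\bar W=H+\frac1r\sum_{i=1}^rR\zeta_i\zeta_i^\top .
\]
This matrix has rank at most $2r-1\le k$. Fix a sample. The variable $\langle g^W,R\zeta\zeta^\top\rangle=\zeta^\top(g^W)^\top R\zeta$ has mean $\langle g^W,R\rangle$ and variance at most $2\|(g^W)^\top R\|^2\le2\|g^W\|^2\|W\|^2/r$. Hence $\langle g^W,\bar W-W\rangle$ has mean zero and variance at most $2\|g^W\|^2\|W\|^2/r^2$.

Use independent draws for different matrices, so that the variances add. Now average over the sample, choose a realization of the draws that is at least as good as the average, and use $r\ge k/2$.
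\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:all}]
By Lem.~\ref{lem:sketch}, $e_k^{\lin}\le\sqrt8\,\|\vartheta\|(\E\|g^\vartheta\|^2)^{1/2}/k$. The first claim follows from~\eqref{eq:product}, since $\sqrt{40}<7$.

For the second claim we use Maurey's sampling argument. Let $n_j=|\vartheta_j|(\E g_j^2)^{1/2}$ and $n=\sum_jn_j$, so that $n\le\|\vartheta\|(\E\|g^\vartheta\|^2)^{1/2}$. A coordinate with $n_j=0$ almost surely contributes nothing to $\langle g^\vartheta,\vartheta\rangle$, so we ignore it and may assume $n>0$. Draw $N$ independent indices with probabilities $\pi_j=n_j/n$, and let $\bar\vartheta$ be the mean of the corresponding vectors $\vartheta_j\mathsf e_j/\pi_j$. Then $\langle g^\vartheta,\bar\vartheta\rangle$ is an unbiased estimate of $\langle g^\vartheta,\vartheta\rangle$. Its mean squared error is at most $\frac1N\sum_jn_j^2/\pi_j=n^2/N$. Fix a realization that achieves this bound and apply~\eqref{eq:product}.
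\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:gauss}]
Write $x=\Sigma^{1/2}\xi$, $V=W\Sigma^{1/2}$ and $\psi(\xi)=p(x)$. Let $\Pi$ project onto the top $k$ right singular vectors of $V$. For almost every $\xi$ we have $\nabla\psi=p(1-p)V^\top\gamma$. By~\eqref{eq:alpha}, whichever label the point receives,
\begin{equation}\label{eq:tailgrad}
\|(I-\Pi)\nabla\psi\|~\le~s_{k+1}(V)\,\alpha\|\gamma\|~=~s_{k+1}(V)\,\|\delta\| .
\end{equation}
Let $\xi'$ be an independent copy of $\xi$, and for $\phi\in[0,\pi/2]$ put
\[
\xi_\phi=\Pi\xi+(I-\Pi)(\xi\cos\phi+\xi'\sin\phi).
\]
For each $\phi$ the vector $\xi_\phi$ is standard Gaussian. Its derivative in $\phi$ is independent of it and has law $\cN(0,I-\Pi)$. Since $\psi$ is locally Lipschitz, $\phi\mapsto\psi(\xi_\phi)$ is absolutely continuous. By Fubini's theorem, almost surely the chain rule applies at almost every $\phi$. Therefore
\[
\E|\psi(\xi_{\pi/2})-\psi(\xi)|~\le~\frac\pi2\sqrt{\frac2\pi}\;\E\|(I-\Pi)\nabla\psi(\xi)\| .
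\]
Now $\psi(\xi_{\pi/2})$ is the prediction $\bar p(x)$ for $\bar W=V\Pi\Sigma^{-1/2}$ and $b=V(I-\Pi)\xi'$. Choose a value of $\xi'$ that is at least as good as the average, and apply~\eqref{eq:tailgrad}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
We may assume $k<d$, since otherwise $e_k=0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. Put $r=\lfloor k/2\rfloor+1$, so that $3\le r\le d$, and define
\[
\xi_j=\langle v_j,x\rangle/\sqrt{\sigma_j},\qquad\chi=\sum_{j\le r}\xi_j^2,\qquad H=\sigma_r\,\E\big[\|\delta\|^2\chi\big].
\]
We use the inequality $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$. Since $2r-1\le k+1$, it gives
\[
s_{k+1}(W\Sigma^{1/2})\le s_r(W)\sqrt{\sigma_r}\le\|W\|\sqrt{\sigma_r/r}.
\]
Since $\E[1/\chi]=1/(r-2)$, the Cauchy--Schwarz inequality gives $\sqrt{\sigma_r}\,\E\|\delta\|\le\sqrt{H/(r-2)}$. Also $r(r-2)=\lfloor k/2\rfloor^2-1\ge k^2/9$ for $k\ge4$. Lem.~\ref{lem:gauss} now yields
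\begin{equation}\label{eq:static}
e_k(\theta)~\le~\frac{3\sqrt{\pi/2}}{k}\,\|W\|\sqrt H .
\end{equation}

(a) We have $\sigma_r\chi\le\|x\|^2$, so $H\le\E\|g^W\|^2$. The first claim follows from~\eqref{eq:static} and~\eqref{eq:product}, since $3\sqrt{5\pi/2}<9$. If $\Sigma=\sigma I$, use instead $s_{k+1}(W\Sigma^{1/2})\le\|W\|\sqrt{\sigma/k}$ and $\sqrt\sigma\,\E\|\delta\|\le(\E\|g^W\|^2/(d-2))^{1/2}$. The second claim follows, since $\sqrt{5\pi/2}<3$.

(b) Let $D=\sum_{j\le r}(\sigma_r/\sigma_j)v_jv_j^\top$, so that $0\preceq D\preceq I$. We apply~\eqref{eq:energy} to the operator $A$ that sends $W$ to $WD$ and all other parameters to zero. Then $\E\langle g,Ag\rangle=\E[\|\delta\|^2x^\top Dx]=H$.

Next, $Dx=\sum_{j\le r}\sigma_r\sigma_j^{-1/2}\xi_jv_j$, and $\E[\xi_i\xi_j/\chi]=\mathbf 1\{i=j\}/r$ for $i,j\le r$. Hence
\[
\E\frac{\|WDx\|^2}{\chi}=\frac1r\sum_{j\le r}\frac{\sigma_r^2}{\sigma_j}\|Wv_j\|^2\le\frac{\sigma_r\|W\|^2}{r}.
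\]
By Cauchy--Schwarz, $\E\langle\theta,Ag\rangle=\E\langle\delta,WDx\rangle\le\|W\|\sqrt{H/r}$. This bound takes the place of Euler's identity.

Let $X=(\avg H_t)^{1/2}$ and $U=\sqrt{F/\lambda}$. On a successful run $\avg\|\theta_t\|^2\le U^2$, so~\eqref{eq:energy} gives
\[
\frac\mu BX^2\le5F+\frac{2UX}{\sqrt r},\qquad\text{and so}\qquad X\le\sqrt{\frac{5FB}{\mu}}+\frac{2UB}{\mu\sqrt r}.
\]
Thus $\avg\big[\|W_t\|\sqrt{H_t}\big]\le UX\le F\sqrt{5K}+2FK/\sqrt r$. Substitute this into~\eqref{eq:static}, and use $r\ge k/2$ and $6\sqrt\pi<11$.
\end{proof}

\subsection{Lower bounds}

We use two facts about the $\chi^2$ distribution. First, the median of $\chi^2_d$ satisfies $m\le2d$, by Markov's inequality. Second,
\begin{equation}\label{eq:density}
\text{the density of $\chi^2_n$ is at most $1/\sqrt n$ for all $n\ge2$.}
\end{equation}
Indeed, the maximum is $1/2$ for $n=2$. For $n\ge3$ it equals $z^ze^{-z}/(2\Gamma(z+1))$ with $z=(n-2)/2$, which is at most $1/(2\sqrt{\pi(n-2)})$ by Stirling's bound.

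\begin{proof}[Proof of Lem.~\ref{lem:radial}]
After a rotation, $\bar p$ depends only on $\xi_1,\dots,\xi_k$. Let $\pi$ be the conditional probability of $y=1$ given these coordinates. It has mean $1/2$. By~\eqref{eq:density}, it is a $(d-k)^{-1/2}$-Lipschitz function of $\sum_{j\le k}\xi_j^2$, which has variance $2k$. Hence $\E|\pi-\frac12|\le\sqrt{2k/(d-k)}\le2\sqrt{k/d}$, and
\[
\E|\bar p-\mathbf 1\{y=1\}|~\ge~\E\min\{\pi,1-\pi\}~\ge~\tfrac12-2\sqrt{k/d}.
\]
The triangle inequality and~\eqref{eq:alpha} finish the proof.
\end{proof}

Both of our SGD examples are quadratic in the parameters. The next lemma reduces their analysis to a bound on the average of $\alpha$. From here on $a:=2\mu\lambda=2B/K$, so that $\rho=1-a$.

\begin{lemma}\label{lem:quadratic}
Let $f_\theta(x)=\langle\theta,Q(x)\theta\rangle$ be a binary classifier with $\E\|Q(x)\|^4<\infty$, and fix $\theta_0$. Let $Z_t=\mu^2\|G_t\|^2/\|\theta_t\|^2$. Suppose that $a\le\frac12$, and that $\theta_t\ne0$ and $\bE_t[Z_t+Z_t^2+Z_t^3]\le a/6$ for all $t$. Then $\sup_t\bE\|\theta_t\|^6<\infty$. If moreover
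\[
\bar\alpha:=\limsup_{T\to\infty}\bE\,\avg\E\alpha_t~\le~(F/48)^2,
\]
then for all large $T$ the run is successful with $\Lambda=T^{1/5}$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $u=yf$, with positive and negative parts $u_+$ and $u_-$. We claim that
\begin{equation}\label{eq:logistic}
\alpha u_+\le\sqrt\alpha\le1,\qquad\ell\le2\alpha+2\alpha u_- .
\end{equation}
For $u\ge0$ we have $\sqrt\alpha\,u\le ue^{-u/2}\le1$ and $\ell\le e^{-u}\le2\alpha$. For $u<0$ we have $\alpha\ge\frac12$ and $\ell\le1+|u|$. This proves the claim.

Let $S_t=\|\theta_t\|^2$. By Euler's identity,
\begin{equation}\label{eq:norm}
S_{t+1}=(\rho^2+Z_t)S_t+\frac{4\rho\mu}{B}\sum_{i=1}^B\alpha_iu_i ,
\end{equation}
where the sum is over the batch. We have $\bE_t(\rho^2+Z_t)^3\le\rho+3\cdot a/6=1-a/2$. By~\eqref{eq:logistic} and Minkowski's inequality,
\[
(\bE S_{t+1}^3)^{1/3}\le(1-a/2)^{1/3}(\bE S_t^3)^{1/3}+4\mu .
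\]
So $\sup_t\bE S_t^3<\infty$. Also $\E\|g_t\|^4$ is at most a constant times $\|\theta_t\|^4$. By a union bound, the two bounds by $\Lambda=T^{1/5}$ in~\eqref{eq:success} fail with probability $\cO(T\cdot T^{-6/5})=o(1)$.

Now take expectations in~\eqref{eq:norm}, use $\rho^2+a/6\le1-a$, and sum over $t$. This gives
\[
\lambda\,\bE\,\avg S_t+2\rho\,\bE\,\avg\E[\alpha u_-]~\le~2\rho\,\bE\,\avg\E[\alpha u_+]+o(1)~\le~2\rho\sqrt{\bar\alpha}+o(1),
\]
where the last step uses~\eqref{eq:logistic} and Jensen's inequality. Both terms on the left are nonnegative. So, up to $o(1)$, the expected average of $\lambda S_t$ is at most $2\sqrt{\bar\alpha}$, and by~\eqref{eq:logistic} that of $L(\theta_t)$ is at most $2\bar\alpha+2\sqrt{\bar\alpha}$. Hence $\bE\,\avg L^\lambda(\theta_t)\le6\sqrt{\bar\alpha}+o(1)\le F/8+o(1)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
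Define $\varepsilon\in(0,1)$ by $6\sqrt\varepsilon=(F/48)^2$, and set
\[
s^2=\frac{\lambda\sqrt d}{\varepsilon},\qquad\tau=2\mu s^2=\frac{a\sqrt d}{\varepsilon},\qquad\nu=\frac{d^2}{\varepsilon^2K}.
\]
By the choice of $c$, we may assume that $\nu$ is below any given absolute constant. Since $B^2\le d$,
\begin{equation}\label{eq:scales}
\tau^2d/B=2a\nu,\qquad\tau d\le2\nu,\qquad a\le aB\le aB^2\le2\nu .
\end{equation}
One step of SGD takes the form
\[
W\leftarrow W(\rho I+\tau M),\qquad w\leftarrow w(\rho-\tau h),\qquad M=\frac1B\sum_{i}\alpha_iy_i\xi_i\xi_i^\top,\quad h=\frac1B\sum_i\alpha_iy_i .
\]
Samples with label $-1$ have $\|\xi_i\|^2\le m\le2d$. Hence $M\succeq-2dI$, and also $|h|\le1$. By~\eqref{eq:scales}, the number $\rho-\tau h$ and all eigenvalues of $\rho I+\tau M$ are at least $\frac12$. In particular $w\det W$ never vanishes.

\emph{Step 1: the norm.} We have $\|\bE_tM\|_{\op}\le1$ and $\E[\|\xi\|^2\xi\xi^\top]=(d+2)I$. Therefore
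\begin{equation}\label{eq:M2}
\bE_tM^2\preceq\Big(1+\frac{d+2}B\Big)I\preceq\frac{4d}BI,\qquad h^2\le\frac{4d}B .
\end{equation}
Here $Z_t=\tau^2(\|WM\|^2+w^2h^2)/\|\theta_t\|^2$, so $\bE_tZ_t\le8a\nu$. Next, $\|WM\|\le\frac1B\sum_i\|W\xi_i\|\|\xi_i\|$. Gaussian moment bounds then give $(\bE_tZ_t^3)^{1/3}\le C\tau^2d=2CaB\nu$ for an absolute constant $C$. Since $(aB)^2=a\cdot aB^2\le2a\nu$, both $\bE_tZ_t^2$ and $\bE_tZ_t^3$ are $\cO(a\nu)$. So the first part of Lem.~\ref{lem:quadratic} applies.

\emph{Step 2: the error.} Consider the potential $\Psi=\log|\det W|+m\log|w|$. It is at most $3d\|\theta\|$, so $\sup_t\bE\Psi_t<\infty$ by Step 1. The weight $m$ is chosen so that
\[
\bE_t[\tr M-mh]=\E\big[\alpha y(\|\xi\|^2-m)\big]=\E\big[\alpha\,\big|\|\xi\|^2-m\big|\big]=:J_t .
\]
Apply $\log(1+v)\ge v-v^2$, valid for $v\ge-\frac12$, to the eigenvalues of $-aI+\tau M$ and to $-a-\tau h$. With~\eqref{eq:M2} and~\eqref{eq:scales} this gives
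\[
\bE_t\Psi_{t+1}-\Psi_t~\ge~\tau J_t-3da-3d\,(2a^2+16a\nu)~\ge~\tau J_t-4da .
\]
Summing over $t$ yields $\limsup_T\bE\,\avg J_t\le4da/\tau=4\varepsilon\sqrt d$. By~\eqref{eq:density},
\[
\E\alpha_t~\le~\Pr\Big(\big|\|\xi\|^2-m\big|\le\sqrt{\varepsilon d}\Big)+\frac{J_t}{\sqrt{\varepsilon d}}~\le~2\sqrt\varepsilon+\frac{J_t}{\sqrt{\varepsilon d}} .
\]
Hence $\bar\alpha\le6\sqrt\varepsilon$, and by Lem.~\ref{lem:quadratic} the run is successful with probability at least $3/4$. On a successful run, Lem.~\ref{lem:radial} gives $\avg e_k\ge\frac14-F\ge\frac18$.

\emph{Step 3: the linearized error.} Below, $c_1,c_2,\dots$ are positive constants that depend only on $\varepsilon$. On a successful run, at least half of the iterates have $L^\lambda\le\frac18$. Fix such an iterate. Let $V=sW$ and $j=\lfloor d/256\rfloor\ge d/512$. Then $\|V\|^2\le s^2/\lambda=\sqrt d/\varepsilon$ and $\|\delta\|=2\alpha\|V\xi\|$. By Lems.~\ref{lem:radial} and~\ref{lem:gauss},
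\[
\tfrac18~\le~e_{4j}(\theta)~\le~3\,s_{4j+1}(V)\,\|V\|\,(\E\alpha^2)^{1/2}.
\]
Using $s_{4j+1}(V)\le\|V\|/\sqrt{4j}$ in this inequality gives $\E\alpha^2\ge c_1$. Using $\alpha\le1$ instead gives $s_{4j+1}(V)^2\ge c_2/\sqrt d$.

Let $\bar W$ have rank at most $j$. Then $|\langle g^W,\bar W-W\rangle|=2\alpha|P(\xi)|$, where $P(\xi)=\langle V\xi,(V-s\bar W)\xi\rangle$. The span of the top $4j$ right singular vectors of $V$ meets $\ker\bar W$ in dimension at least $3j$. On this intersection $P(\xi)\ge c_2\|\xi\|^2/\sqrt d$. So the symmetric matrix of $P$ has $3j$ eigenvalues that are at least $c_2/\sqrt d$, and $\E P^2\ge c_3$.

The Carbery--Wright inequality~\cite{cw} states that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr(|P|\le v(\E P^2)^{1/2})\le C\sqrt v$ for all $v>0$, with $C$ absolute. Hence $\Pr(|P|\le c_4)\le c_1/4$. On the other hand $\Pr(\alpha^2\ge c_1/2)\ge c_1/2$. It follows that $\E[\alpha^2P^2]\ge c_1^2c_4^2/8$. So $e_j^{\lin}\ge c_5$ for at least half of the iterates, which proves the claim after decreasing $c$.
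\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:threshold}]
Let $\eta=(K/d^2)^{1/4}$ and $k=\lceil\sqrt K\rceil\le2\sqrt K$. If $k>d/2$, then $\eta>\frac12$ and the claim is trivial. It is also trivial if $\avg L^\lambda>\log2$. Otherwise a bounded run is successful with $F=\log2$. Outside an event of probability $\beta$, Thm.~\ref{thm:gauss}(a) and $d\ge4$ give $\avg e_k\le3\sqrt{K/(kd)}\le3\eta$. By Lem.~\ref{lem:radial}, $\avg\E\alpha_t\ge\frac12-2\sqrt2\,\eta-3\eta\ge\frac12-6\eta$. By~\eqref{eq:alpha} and Jensen's inequality,
\[
\avg L(\theta_t)\ge-\log\big(\tfrac12+6\eta\big)\ge\log2-12\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:wd}]
Here $x\sim\cN(0,I/d)$, and the label is the sign of $\|x\|-R$, where $R=\sqrt{m/d}\le\sqrt2$. For a uniform unit vector $v$, the mean of $\langle v,x\rangle_+$ is $c_d\|x\|$, where $c_d=\frac12\E|v_1|\in[\frac1{2d},\frac12]$. By the law of large numbers, there are unit vectors $v^1,\dots,v^n$ for which $u(x)=\frac1n\sum_i\langle v^i,x\rangle_+$ is as close as we like to $c_d\|x\|$ in $L^1$.

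Take a first layer with rows $v^i/\sqrt n$. Take a second layer with two neurons that compute $(\pm(u-c_dR))_+$, using weights $\pm1/\sqrt n$. Add $J$ layers with weight matrix $2I_2$, and the output weights $(1,-1)$. This network computes $f=2^J(u-c_dR)$, and $\|\theta\|^2\le6+8J$.

By~\eqref{eq:density}, $\Pr(|\|x\|-R|\le z)\le8z\sqrt d$ for $z\le1$. The loss is Lipschitz in $f$, so as $u\to c_d\|x\|$ it tends to a limit that is at most
\[
8z\sqrt d+\exp\big(-2^Jz/(2d)\big).
\]
Choose $z=1/(400\sqrt d)$ and $J=\lceil\log_2(3200\,d^{3/2})\rceil$. The limit is then below $0.04$, so $L\le\frac1{16}$ at some finite width. If $c$ is small, $d\le e^{c/\lambda}$ implies $\lambda(6+8J)\le\frac1{16}$. Thus $\min L^\lambda\le\frac18$, and the minimum is attained because $L^\lambda$ is continuous and coercive. Lem.~\ref{lem:radial} gives the last claim.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:linear}]
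Define $\varepsilon$ by $2\varepsilon=(F/48)^2$. Set $s^2=\lambda d/\varepsilon$, $\tau=2\mu s^2=ad/\varepsilon$ and $\nu=d/(\varepsilon^2K)$. Again we may assume that $\nu$ is small. Since $B\le d$,
\[
a\le2\nu,\qquad\tau/B\le2\nu,\qquad(\tau/B)^2\,B/d=2a\nu .
\]
Let $N_i$ be the number of copies of $s\mathsf e_i$ in the batch, and let $\alpha_i$ be the value of $\alpha$ at this point. SGD multiplies the $i$th column of $W$ by $\rho I+(\tau/B)\alpha_iN_iR_i$, where $R_i=2\mathsf e_i\mathsf e_i^\top-I$ is orthogonal. So $Z_t$ is at most a convex combination of the variables $(\tau N_i/B)^2$, with weights determined by $\theta_t$. Each $N_i$ is binomial with mean $B/d\le1$, so $\bE N_i^j\le CB/d$ for $1\le j\le6$. By Jensen's inequality $\bE_t[Z_t+Z_t^2+Z_t^3]=\cO(a\nu)$, and the first part of Lem.~\ref{lem:quadratic} applies.

The entry $W_{ii}$ is multiplied by $\rho+(\tau/B)\alpha_iN_i\ge\frac12$. By $\log(1+v)\ge v-v^2$, the conditional mean of the increment of $\log|W_{ii}|$ is at least
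\[
\frac{\tau\alpha_i}{d}-a-\cO(a\nu)~\ge~\frac{a\alpha_i}{\varepsilon}-2a .
\]
Since $\bE\log|W_{ii}|$ is bounded above uniformly in time, summing over $t$ and averaging over $i$ gives $\bar\alpha\le2\varepsilon$. By Lem.~\ref{lem:quadratic}, the run is successful with probability at least $3/4$.

Finally, let $\bar W$ have rank at most $k\le d/8$. The vectors $z_i=s\bar W\mathsf e_i+b$ lie in a subspace of dimension at most $k+1\le d/4$. Let $\Pi$ be the projection onto it. The modified network has a positive output at $s\mathsf e_i$ only if $\langle\mathsf e_i,z_i\rangle^2>\|z_i\|^2/2$, which forces $\|\Pi\mathsf e_i\|^2>\frac12$. Since $\sum_i\|\Pi\mathsf e_i\|^2\le d/4$, this happens for at most $d/2$ indices. So $\E[1-\bar p]\ge\frac14$, and $e_k(\theta)\ge\frac14-L(\theta)$ by~\eqref{eq:alpha}. Averaging over a successful run gives $\avg e_k\ge\frac14-F\ge\frac18$.
\end{proof}

\end{document}
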